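# What does predictive coding learn? Global convergence and terminal laws in deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network with local updates, by relaxing its activities to an energy minimum before each change of the weights. It is a leading model of how the brain could do the work of backpropagation. Yet whether PC learning converges, and whether it finds the solutions of backpropagation, has remained open even for linear networks. Here, we study both questions for gradient flow on generic noisy data. We treat the hidden prediction errors as a ridge readout, which lets us adapt a reduction recently used to study abstraction. We find that (i) at every depth and width, the weights diverge from almost every initialization, and the energy tends to zero if the last hidden layer is at least as wide as the output; (ii) the input–output map nevertheless converges, to the least-squares predictor projected onto the leading principal components of the *targets*; and (iii) when the last hidden layer is a bottleneck, no initialization leads to a nonzero critical predictor of backpropagation. Result (ii) holds for almost every initialization with one hidden layer, and for almost every initialization in an explicit open set at any depth. Without a bottleneck, it comes with exact asymptotics for the energy and the output weights.

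## 1 Introduction

A long-standing proposal in neuroscience is that each layer of a cortical hierarchy predicts its neighbor, and that activities and synapses both adapt to reduce the prediction errors [1]. In supervised learning this gives a local alternative to backpropagation (BP) [2, 3]. The input and output layers are clamped to the data, the hidden activities relax, and each weight matrix takes a Hebbian step.

However, little is known about where these steps lead. PC descends its own energy rather than the loss of the feedforward network. Frieder and Lukasiewicz [4] identified its convergence as a major open problem. Millidge et al. [5] argued that PC converges to a critical point of the BP loss, but their argument uses an identification of the two objectives that holds only at the feedforward pass [7]. This leaves three questions: *Does PC learning converge? Which input–output map does it learn? When is that the map learned by BP?*

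Our starting point comes from a different subject. To study the emergence of linear concept directions, Yang, Saxe and Latham [6] hold a ridge-penalized readout at its optimum. Their reduced loss $\frac12\mathrm{Tr}[\Sigma_y(I+\gamma Q)^{-1}]$ drives the feature kernel $Q$ to infinity, and the kernel's shape forgets its initialization along the way. We observe that PC performs the same reduction, with its hidden errors as the readout and the label noise as the target. The outcome of PC learning is therefore decided at infinity in weight space, which is where we analyze it.

**Key contributions.** In Section 3 we show that the balancedness invariants of BP become monotone under PC. We use this to classify the limiting energy of every trajectory (Theorem 2) and to prove global convergence from almost every initialization (Theorem 3). In Section 4 we identify the terminal predictor (Theorem 4) and the rates (Theorem 5). In Section 5 we show that PC and BP generically end at different predictors when the last hidden layer is a bottleneck (Corollary 6). We assume no whitening, commutativity or balancedness.

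**Related work.** Three lines of work are closest to ours.

*Convergence of PC.* The paper [4] proves convergence for sufficiently small weights and initializations in its formulation of PC, and gives a small network where convergence fails. Mali et al. [8] study stability around an assumed strict minimum. Innocenti et al. [7] derived the reduced energy (2) below, proved that several of its saddles are strict, and conjectured that all are. Information about finite critical points cannot settle our questions, since almost all trajectories leave every compact set. PC gradients approach BP gradients at infinite width [9], whereas we fix the width and let time grow. Oliviers et al. [10] compute the instantaneous change of the prediction. We know of no earlier global convergence theorem for multilayer PC, or of a description of its limit.

*Weight growth.* Olshausen and Field [11] noted that point estimates of latent activities let generative weights grow without bound. Kinghorn et al. [12] observed in PC experiments that the first weight layer shrinks while the others grow. Proposition 1 gives an exact law for this imbalance in linear networks.

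*Linear networks.* Conservation of imbalance under BP [13] has been used to bound weights from above [14] and singular values from below [15]. We use one-sided versions of these ideas. Our rate argument adapts the monotone normalized margin of Lyu and Li [16]. Our avoidance lemma uses a classical invariant-cone argument to carry saddle avoidance [17] over to unbounded trajectories.

## 2 Problem setting

Consider a linear network with $L\ge2$ weight matrices $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$. We write $d=n_L$ for the output dimension and $n=n_{L-1}$ for the width of the last hidden layer. The data are $X\in\mathbb R^{n_0\times N}$ and $Y\in\mathbb R^{d\times N}$. The PC energy is

$$\mathcal E(W,Z)=\frac12\sum_{\ell=1}^L\|E_\ell\|^2,\qquad E_\ell=Z_\ell-W_\ell Z_{\ell-1},\qquad Z_0=X,\quad Z_L=Y.$$

Norms are Frobenius norms unless marked otherwise, and $\sigma_i$ denotes the $i$-th largest singular value.

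### 2.1 The learned predictor

After training, the network is used through its *predictor* $P=W_L\cdots W_1$. BP minimizes $\mathcal L(P)=\frac12\|Y-PX\|^2$. Define

$$\Sigma_x=XX^\top,\quad \Sigma_y=YY^\top,\quad B=YX^\top\Sigma_x^{-1},\quad Y_\perp=Y-BX,\quad \Gamma=Y_\perp Y_\perp^\top .$$

Thus $B$ is the least-squares predictor, and $\Sigma_y=B\Sigma_xB^\top+\Gamma$ splits the target covariance into signal and noise.

### 2.2 Assumptions

**Assumption 1 (Equilibrated inference).** The hidden activities minimize the energy at all times, and the weights follow the PC rule $\dot W_\ell=E_\ell Z_{\ell-1}^\top$. Equivalently, $\dot W=-\nabla F$ for $F(W)=\min_Z\mathcal E(W,Z)$.

**Assumption 2 (Generic noisy data).** $\Sigma_x$ and $\Gamma$ are positive definite, $B$ has rank $d$, and $\Sigma_y$ has distinct eigenvalues $\lambda_1>\dots>\lambda_d$.

The first assumption is the usual model of PC learning [7, 9, 10]. The second holds for almost every dataset when $d\le n_0$ and $N\ge n_0+d$. Both are in force unless we say otherwise. Let $u_1,\dots,u_d$ be the eigenvectors of $\Sigma_y$, and let $\Pi_{\mathcal I}$ project onto $\mathrm{span}\{u_i:i\in\mathcal I\}$. For any orthogonal projector we write $\Pi^\perp=I-\Pi$.

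**Hidden errors as a ridge readout.** Let $A_\ell=W_L\cdots W_{\ell+1}$, with $A_L=I$, and let $S=\sum_{\ell=1}^LA_\ell A_\ell^\top$. As the hidden activities vary, the errors range over all solutions of $\sum_\ell A_\ell E_\ell=Y-PX$. The solution of least norm is

$$E_\ell=A_\ell^\top S^{-1}(Y-PX),\qquad\text{so that}\quad E_\ell=W_{\ell+1}^\top E_{\ell+1}\quad(\ell<L).\tag{1}$$

This gives the formula of [7], which we split into a noise term and a fitting term:

$$F=\frac12\mathrm{Tr}\Big[S^{-1}\big(\Gamma+(B-P)\Sigma_x(B-P)^\top\big)\Big].\tag{2}$$

For $L=2$, the noise term is $\frac12\mathrm{Tr}[\Gamma(I+W_2W_2^\top)^{-1}]$. This is the reduced loss of [6] with feature kernel $W_2W_2^\top$ and target kernel $\Gamma$. It is always positive, and it vanishes only at infinity.

## 3 Long-time behavior of the energy

In [6], a symmetry reduces the dynamics to scalar modes, each of which grows monotonically. We have no such symmetry, but the monotonicity survives in matrix form.

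**Proposition 1 (Imbalance law).** *For any data and $1\le\ell<L$, the imbalance $D_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ satisfies $\dot D_\ell=2E_\ell E_\ell^\top$.*

Under BP the right-hand side would be zero. Under PC each layer gains on the one before it. This keeps the activities bounded even when the weights are not. Proofs for this section are in Appendix A.

### 3.1 Where can learning end?

**Theorem 2 (Terminal energy law).** *For every depth, all widths and every initialization, there is a set $\mathcal I\subseteq\{1,\dots,d\}$ of size $r\le\min(n,d)$ such that, as $t\to\infty$:*

1. *The activities and $W_1$ stay bounded, and the hidden errors $E_1,\dots,E_{L-1}$ tend to zero.*
2. *$F\to\frac12\sum_{i\notin\mathcal I}\lambda_i$.*
3. *The $r$ largest singular values of $W_L$ tend to infinity, and the others tend to zero.*
4. *There are times $t_j\to\infty$ such that $S^{-1}(t_j)\to\Pi_{\mathcal I}^\perp$, and every limit point $P_\infty$ of $P(t_j)$ satisfies $\Pi_{\mathcal I}^\perp P_\infty=0$.*

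Each principal component of the targets thus contributes either all of its variance to the limiting energy or none. The list of possible limits does not depend on the inputs.

### 3.2 Which endpoints are reached?

**Theorem 3 (Global convergence).** *For every depth and all widths, Lebesgue-almost every initialization has $r=\min(n,d)$, and hence $\|W(t)\|\to\infty$. In particular, if $n\ge d$ then $F\to0=\inf F$ from almost every initialization.*

The other hidden widths play no role here. The energy tends to zero even if an earlier layer has a single unit, so that $P$ has rank at most one. A small energy therefore does not certify a good predictor.

## 4 Extending the theory to the predictor

To follow $P$, we need the middle layers to keep transmitting errors. Proposition 1 turns this into a condition on the initialization.

**Setting 1 (Light first layer).** The hidden widths satisfy $n_1\ge\dots\ge n_{L-1}=n$, and they are all equal if $n<d$. With $\gamma_\ell$ the $n_{\ell+1}$-th largest eigenvalue of $D_\ell(0)$,

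$$\gamma_1+\dots+\gamma_\ell>0\qquad\text{for }1\le\ell\le L-2.$$

This is an open condition on $W(0)$, and it does not involve $W_L$. It covers the following cases.

- With one hidden layer, it holds for every initialization.
- With two hidden layers, $n_1\ge n_0+n_2$ and $n_2\ge d$, it holds almost everywhere. Indeed, $D_1$ is generically positive on an $n_2$-dimensional subspace of $\ker W_1^\top$.
- At any depth, it holds at and near orthogonal initializations whose gains satisfy $g_1<g_\ell$ for $2\le\ell<L$, because then $\gamma_\ell\ge g_{\ell+1}^2-g_\ell^2$.

Proofs for this section are in Appendix B.

### 4.1 What determines the terminal predictor?

**Theorem 4 (Terminal predictor law).** *For almost every initialization in Setting 1,*

$$\lim_{t\to\infty}P(t)=\Pi_{\{1,\dots,\min(n,d)\}}\,B .$$

Without a bottleneck, PC therefore reaches the global minimum of the BP loss, although its weights diverge. With a bottleneck, ***PC keeps the target directions of largest variance, whether or not they can be predicted.*** This estimator is known in multi-label learning as principal label space transformation [18].

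### 4.2 How does depth affect the rates?

**Theorem 5 (Growth law).** *Let $n\ge d$. For almost every initialization in Setting 1,*

$$\frac{W_LW_L^\top}{t^{1/L}}\to(2L\,\Gamma)^{1/L},\qquad F\sim\frac{\mathrm{Tr}\,\Gamma^{1/L}}{2\,(2Lt)^{1-1/L}},\qquad \mathcal L(P)-\mathcal L(B)=O(t^{-1-1/L}).$$

*If the inequality of Setting 1 also holds for $\ell=L-1$, there is no exceptional set.*

The output weights thus come to encode the covariance of the label noise. For $L=2$ we recover the square-root growth found mode by mode in [6].

## 5 Applications to backpropagation and inference

**Comparison with backpropagation.** Suppose that $B\Sigma_xB^\top$ has distinct eigenvalues, with eigenvectors $v_1,\dots,v_d$. We use the following known fact [19, 20]. At every critical point of $W\mapsto\mathcal L(P)$, the predictor is $B$ projected onto the span of some of the $v_j$. At every global minimum, these are the leading $\min_\ell n_\ell$ eigenvectors. We call the predictor at a critical point a *critical predictor*.

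**Corollary 6 (PC and BP have different endpoints).** *Let $n<d$, and suppose also that $\langle u_i,v_j\rangle\ne0$ for all $i,j$, as holds for generic data. Then, at every depth and from every initialization, $P(t)$ does not converge to a nonzero critical predictor. In particular, $\mathcal L(P(t))$ does not converge to its minimum over the architecture. The same holds without Assumption 1, when activities and weights descend $\mathcal E$ simultaneously at any fixed ratio of speeds.*

See Appendix C for the proof. The limit in Theorem 4 is nonzero, so under these hypotheses it is not a critical predictor. Theorem 3.6 of [5] asserts convergence to a critical point of the BP loss, given a small learning rate and a condition on the activities at the start of inference. In a linear network the equilibrium does not depend on those activities. So that conclusion fails in the gradient flow limit, if the loss is that of the feedforward network.

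The gap can be nearly total. Take one hidden unit, $\Sigma_x=I_2$, $B=\mathrm{diag}(1,\epsilon)$ and $\Gamma=\mathrm{diag}(\epsilon,2)$, with $0<\epsilon<1$. The optimal predictor $\mathrm{diag}(1,0)$ improves on $P=0$ by $1/2$. PC converges to $\mathrm{diag}(0,\epsilon)$, which improves on it by $\epsilon^2/2$. This happens from almost every initialization, including those arbitrarily close to the optimum.

**Conditioning of inference.** Inference has been observed to become ill-conditioned during training [21]. By Lemma A.2, the smallest eigenvalue of $\nabla_Z^2\mathcal E$ stays bounded away from zero. The largest is at least $\|W_L\|_{\rm op}^2$, which diverges from almost every initialization by Theorem 3. Along these trajectories, any fixed inference step size eventually becomes unstable.

## 6 Discussion

We viewed PC inference as the elimination of a ridge readout and followed the resulting flow to infinity. This gave the limiting energy, a global convergence theorem and the terminal predictor. **Limitations.** We treat linear networks, continuous time, fixed unit precisions and $d\le n_0$. Theorems 2 and 3 and Corollary 6 do not use Setting 1. For $L\ge3$, however, we have not proved that the predictor converges outside that setting. **Future work.** Natural next steps are (i) removing Setting 1, (ii) asking whether learned precisions restore the BP solution, and (iii) testing the preference for high-variance targets in nonlinear networks.

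# Appendix

The positive constants $c,C$ may depend on the data, the architecture and the trajectory, but not on time. We write $M^+$ for the pseudoinverse of $M$.

## A Derivations and proofs for results in Section 3 (the energy)

### A.1 Imbalance and bounded activities

Since $\int_0^t\|\nabla F\|^2\le F(W(0))$, we have $\|W(t)-W(0)\|^2\le tF(W(0))$. So the flow exists for all $t\ge0$. Also $\liminf t\|\nabla F\|^2=0$, so there are times $t_j\to\infty$ with

$$(1+\|W(t_j)\|)\,\|\nabla F(W(t_j))\|\to0.\tag{3}$$

**Proof of Proposition 1.** By (1),

$$W_{\ell+1}^\top\dot W_{\ell+1}-\dot W_\ell W_\ell^\top=E_\ell Z_\ell^\top-E_\ell(Z_\ell-E_\ell)^\top=E_\ell E_\ell^\top .$$

Add the transpose. ∎

In particular, $D_\ell(t)\succeq-\kappa^2I$ for all $\ell$ and $t$, where $\kappa$ depends only on $W(0)$.

**Lemma A.1 (Gain lemma).** *Suppose $D_\ell\succeq-\kappa^2I$ for all $\ell<L$. Let $z_0,\dots,z_L$ be any matrices of compatible sizes, and let $e_\ell=z_\ell-W_\ell z_{\ell-1}$. Let $\mu$ be the largest of all the $\|z_\ell\|$ and $\|e_\ell\|$, and let $\epsilon=\max(\|z_0\|,\|e_1\|,\dots,\|e_{L-1}\|)$. Then, with $C=C(\kappa,L)$,*

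$$\|z_\ell\|\le C\mu^{1-2^{-L}}\epsilon^{2^{-L}}\quad(\ell<L),\qquad \mu\le C\Big(\|z_0\|+\|z_L\|+\sum_{\ell=1}^L\|e_\ell\|\Big).$$

*Proof.* For $1\le\ell<L$, the hypothesis gives $\|W_\ell^\top z_\ell\|\le\|W_{\ell+1}z_\ell\|+\kappa\|z_\ell\|\le(2+\kappa)\mu$. Hence

$$\|z_\ell\|^2=\langle z_\ell,e_\ell\rangle+\langle W_\ell^\top z_\ell,z_{\ell-1}\rangle\le\mu\epsilon+(2+\kappa)\mu\|z_{\ell-1}\|.$$

Since $\|z_0\|\le\epsilon\le\mu$, induction gives the first bound. If $\mu$ is attained by a hidden $z_\ell$, that bound gives $\mu\le C\epsilon$. Otherwise the second bound is immediate. ∎

**Lemma A.2 (Uniform regularity).** *On any set of weights where $D_\ell\succeq-\kappa^2I$ for all $\ell$ and $F$ is bounded, the equilibrium activities and $W_1$ are bounded, and $\nabla_Z^2\mathcal E\succeq cI$. The first three derivatives of $F$ are bounded within a fixed distance of that set.*

*Proof.* The errors are bounded by $\sqrt{2F}$, so Lemma A.1 bounds the activities. Then $W_1X=Z_1-E_1$ bounds $W_1$.

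Write $\mathcal E=\frac12\|\mathcal AZ+b\|^2$, where $Z$ collects the hidden activities and $b=(-W_1X,0,\dots,0,Y)$. Both $\mathcal A$ and $b$ are affine in $W$. Lemma A.1 with $z_0=z_L=0$ gives $\|\mathcal AZ\|\ge c\|Z\|$. Hence $\mathcal A^+$ and $b$ are bounded within a fixed distance of the set.

Now $F=\frac12\|\mathcal Rb\|^2$ for the orthogonal projector $\mathcal R=I-\mathcal A\mathcal A^+$. For injective $\mathcal A$, the formulas of [22] read

$$d\mathcal R=-\mathcal R\,d\mathcal A\,\mathcal A^+-(\mathcal R\,d\mathcal A\,\mathcal A^+)^\top,\qquad d\mathcal A^+=-\mathcal A^+d\mathcal A\,\mathcal A^++\mathcal A^+\mathcal A^{+\top}d\mathcal A^\top\mathcal R.$$

So every derivative of $F$ is a polynomial in $\mathcal R$, $\mathcal A^+$ and $b$, all of which are bounded. ∎

Along the flow, $\|\nabla F\|^2$ is therefore integrable and Lipschitz in time. Hence $\nabla F\to0$.

### A.2 Terminal energy

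The equilibrium is linear in the clamped values, so $Z_\ell=T_\ell X+T'_\ell Y$. Here $(T_\ell)$ is the equilibrium with ends $T_0=I$, $T_L=0$, and $(T'_\ell)$ is the equilibrium with ends $T'_0=0$, $T'_L=I$. By (1), their errors are $-A_\ell^\top S^{-1}P$ and $A_\ell^\top S^{-1}$ respectively.

**Lemma A.3 (Limits of almost critical points).** *Take a sequence of weights with $D_\ell\succeq-\kappa^2I$, $F$ bounded and $\nabla F\to0$, along which $S^{-1}$ converges. Then the limit is $\Pi^\perp$ for an orthogonal projector $\Pi$ of some rank $r\le\min(n,d)$. Moreover:*

*(a) $E_\ell\to0$ for $\ell<L$, and $E_L\to\Pi^\perp Y$.*

*(b) $A_\ell^\top S^{-1}P\to0$ for $1\le\ell\le L$. The $T_\ell$ are bounded, and $T'_{L-1}\to0$.*

*(c) The $r$ largest singular values of $W_L$ diverge, and the others vanish.*

*(d) If also $\|W\|\|\nabla F\|\to0$, then $\Pi=\Pi_{\mathcal I}$ for some $\mathcal I$.*

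*Proof.* **Step 1: the hidden errors vanish.** By (1),

$$(E_{L-1}^\top Z_{L-1})^2=E_{L-1}^\top\,(Z_{L-1}E_L^\top)\,(Y-E_L)\to0,$$

because the middle factor is $-(\nabla_{W_L}F)^\top$ and the other two are bounded. Every limit point of the bounded sequence $E_{L-1}^\top Z_{L-1}$ is thus nilpotent, so $\langle E_{L-1},Z_{L-1}\rangle\to0$. Next, $\langle E_\ell,Z_\ell\rangle=\|E_\ell\|^2+\langle W_\ell^\top E_\ell,Z_{\ell-1}\rangle$. Telescoping gives

$$\sum_{\ell<L}\|E_\ell\|^2=\langle E_{L-1},Z_{L-1}\rangle-\langle E_1X^\top,W_1\rangle\to0.$$

**Step 2: the limit is a projector.** Since $(Y-PX)Y_\perp^\top=\Gamma$, we have $A_\ell^\top S^{-1}=E_\ell Y_\perp^\top\Gamma^{-1}\to0$ for $\ell<L$. Therefore

$$S^{-1}-S^{-2}=\sum_{\ell<L}(A_\ell^\top S^{-1})^\top(A_\ell^\top S^{-1})\to0 .$$

Also $S^{-1}P=(S^{-1}A_1)W_1\to0$, so $E_L\to\Pi^\perp Y$. This proves (a).

**Step 3: responses and singular values.** For $\ell<L$ we have $A_\ell^\top S^{-1}PX=A_\ell^\top S^{-1}Y-E_\ell\to0$, and Step 2 covers $\ell=L$. Lemma A.1, applied to $(T_\ell)$ and $(T'_\ell)$, now gives the rest of (b).

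We have $W_LT'_{L-1}=I-S^{-1}\to\Pi$ while $T'_{L-1}\to0$. So $r\le n$, and $r$ singular values of $W_L$ diverge. On the other hand, $W_L^\top S^{-1}\to0$, and $S^{-1}$ has $d-r$ eigenvalues tending to one. So the remaining singular values vanish.

**Step 4: commutation.** Under the hypothesis of (d), $E_L(Y-E_L)^\top=-(\nabla_{W_L}F)W_L^\top\to0$. Thus $\Pi^\perp\Sigma_y\Pi=0$, and $\Pi$ commutes with $\Sigma_y$. ∎

**Proof of Theorem 2.** Since $0\prec S^{-1}\preceq I$, every sequence of times tending to infinity has a subsequence to which Lemma A.3 applies. The continuous function $\mathrm{Tr}\,S^{-1}(t)$ thus has only integer limit points, so $r$ is the same for all subsequences. Together with Lemma A.2, this proves parts 1 and 3. A subsequence of the times (3) gives $\Pi=\Pi_{\mathcal I}$. Part 2 follows because $F$ is monotone. Part 4 follows from $S^{-1}P\to0$. ∎

### A.3 Avoiding saddles at infinity

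**Lemma A.4 (Avoidance).** *Let $F$ be smooth on $\mathbb R^p$, with gradient flow $\theta(t)$ defined for all $t\ge0$. Let $s:\mathbb R^p\to[1,\infty)$ be 1-Lipschitz, and abbreviate $s=s(\theta(t))$. Consider the initial points for which there exist $c\in(0,1)$ and $m\ge1$ such that, as $t\to\infty$:*

*(i) $s\|\nabla F\|=o(1)$;*

*(ii) eventually $\|\nabla^3F\|\le 1/(cs^3)$ on the ball of radius $cs$ about $\theta(t)$;*

*(iii) eventually the $m$ smallest eigenvalues of $s^2\nabla^2F$ are at most $-c$, and the others are at least $-o(1)$.*

*These initial points form a null set.*

*Proof.* Fix $m$ and a rational $c$. Take $\rho\le c^2/10$ sufficiently small in terms of $c$ and $p$, and set $\eta=c\rho/10$. Let $\mathcal N$ be the set of points whose trajectories satisfy (i)–(iii) for all $t\ge0$, with each $o(1)$ bounded by $\eta$. The time-$j$ maps of the flow are diffeomorphisms onto their images. By taking countable unions of preimages, it suffices to show that $\mathcal N$ is null.

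Take two trajectories $\theta,\theta'$ starting in $\mathcal N$, and set $\delta=\theta'-\theta$. Let $\mathcal P$ be the spectral projector of $H=\nabla^2F(\theta(t))$ for its $m$ smallest eigenvalues. Put $a=\|\mathcal P\delta\|$ and $b=\|\mathcal P^\perp\delta\|$. Suppose that initially $a>b$ and $\|\delta\|<\rho s$.

**Step 1: the trajectories separate.** While $\|\delta\|\le\rho s$, condition (ii) gives

$$\dot\delta=-H\delta+w,\qquad\|w\|\le\frac{\rho\|\delta\|}{cs^2}.$$

The spectral gap is at least $c/(2s^2)$, and $\|\dot H\|\le\eta/(cs^4)$. So $\|\dot{\mathcal P}\|\le C\eta/s^2$, with $C=C(c,p)$. As long as $a\ge b$, it follows that

$$\frac d{dt}(a^2-b^2)\ge\frac{2ca^2-2\eta b^2-C(\rho+\eta)\|\delta\|^2}{s^2}\ge\frac{c\,a^2}{s^2}.$$

By (i), $|d(s^2)/dt|\le2\eta$. So $\psi=(a^2-b^2)/s^2$ stays positive and satisfies $\dot\psi\ge c\psi/(2s^2)$. Moreover $\int^\infty dt/s^2=\infty$. Since $\psi\le\rho^2$ while $\|\delta\|\le\rho s$, there is a time at which $\|\delta\|=\rho s$ and $a>b$.

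**Step 2: separation is impossible.** At that time,

$$\|\nabla F(\theta')-\nabla F(\theta)\|\ge\frac{ca}{s^2}-\|w\|\ge\frac{c\rho}{2s}.$$

But (i) bounds the left side by $\eta/s+\eta/((1-\rho)s)\le3\eta/s$, a contradiction.

So at each of its points, $\mathcal N$ misses the nonempty open truncated cone $\{a>b,\ \|\delta\|<\rho s\}$. It has no density points, and Lebesgue's density theorem shows that it is null. ∎

### A.4 Global convergence

**Proof of Theorem 3.** Take a trajectory with $r<\min(n,d)$. We apply Lemma A.4 with $s=1$ and $m=(d-r)(n-r)$. Conditions (i) and (ii) were proved in Appendix A.1, so only (iii) remains.

Let $\Pi(t)$ project onto the $r$ leading left singular vectors of $W_L$. Let $K(t)$ project onto the complement of its $r$ leading right singular vectors. From $W_L^\top S^{-1}\to0$ we get $\Pi S^{-1}\to0$, and comparing ranks gives $S^{-1}-\Pi^\perp\to0$. With $T=T_{L-1}$, Lemma A.3 yields

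$$E_L=\Pi^\perp Y+o(1),\quad Z_{L-1}=TX+o(1),\quad W_LK\to0,\quad \|K^\perp z\|\le o(1)\|W_Lz\|\ \text{ for all }z.\tag{4}$$

The Hessian of $F$ is a Schur complement of the Hessian of $\mathcal E$. That is, $\nabla^2F[V,V]=\min_\zeta Q(V,\zeta)$, where $\zeta_0=\zeta_L=0$ and

$$Q(V,\zeta)=\sum_{\ell=1}^L\|\zeta_\ell-W_\ell\zeta_{\ell-1}-V_\ell Z_{\ell-1}\|^2-2\sum_{\ell=1}^L\langle E_\ell,V_\ell\zeta_{\ell-1}\rangle .$$

**Step 1: a lower bound in codimension $m$.** Suppose $\Pi^\perp V_LK=0$ and $\|V\|=1$. Let $a^2$ be the first sum in $Q$. By Lemma A.1, $\|\zeta\|+\|W_L\zeta_{L-1}\|\le C(a+1)$.

In the second sum, the terms with $\ell<L$ are $o(1)(a+1)$ because $E_\ell\to0$. The last term is also $o(1)(a+1)$, by (4) and the identity $\Pi^\perp V_L\zeta_{L-1}=\Pi^\perp V_LK^\perp\zeta_{L-1}$. Hence $Q\ge a^2-o(1)(a+1)\ge-o(1)$.

**Step 2: a negative subspace of dimension $m$.** The matrices with $\alpha=\Pi^\perp\alpha K$ form a space of dimension $m$. For such an $\alpha$, set

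$$M=\lambda(\alpha T)^\top YX^\top,\qquad\lambda=\frac{\|X\|_{\rm op}^2}{\sigma_d(YX^\top)^2}.$$

Choose $V_L=\alpha$, $V_1=W_1M$ and all other $V_\ell=0$. Choose $\zeta_\ell=T_\ell MX$ at the hidden layers, and add $\alpha^\top Y$ to $\zeta_{L-1}$.

Let $\|\alpha\|=1$. The contributions of $M$ to the residuals in the first sum are $(T_\ell-W_\ell T_{\ell-1})MX$, and these vanish by Lemma A.3(b). What remains is $\alpha^\top Y$ at layer $L-1$ and, by (4), $-\alpha TX+o(1)$ at layer $L$. In the second sum only $\ell=L$ contributes, and it equals $\langle(\alpha T)^\top YX^\top,M\rangle+\|\alpha^\top Y\|^2+o(1)$. Therefore

$$Q=\|\alpha TX\|^2-2\lambda\|(\alpha T)^\top YX^\top\|^2-\|\alpha^\top Y\|^2+o(1)\le-\lambda_d+o(1).$$

The map $\alpha\mapsto V$ is linear, with $\|\alpha\|\le\|V\|\le C\|\alpha\|$. The Courant–Fischer theorem now gives (iii), so these trajectories start in a null set. The remaining claims follow from Theorem 2. ∎

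## B Derivations and proofs for results in Section 4 (the predictor)

**Preliminaries.** Fix a trajectory in Setting 1 with $r=\min(n,d)$. By Theorem 3, this excludes only a null set. All estimates below are for large $t$. Put $s=\|W\|\to\infty$.

Proposition 1 and Weyl's inequality give $\lambda_{\min}(W_{\ell+1}W_{\ell+1}^\top)\ge\gamma_\ell+\lambda_{\min}(W_\ell W_\ell^\top)$. So $W_\ell W_\ell^\top\succeq cI$ for $2\le\ell<L$. If $n\ge d$ and the inequality of Setting 1 also holds for $\ell=L-1$, the same bound holds for $W_L$. Theorem 2 then forces $r=d$, with no exceptional set.

Since $\sigma_r(W_L)\to\infty$, all of $W_2^+,\dots,W_L^+$ are bounded. Let $\Pi=W_LW_L^+$, which equals $I$ when $n\ge d$. We have $\Pi^\perp S=\Pi^\perp$ and $\Pi^\perp E_L=\Pi^\perp Y$. Set $\tilde E_L=\Pi E_L$ and $\tilde E_\ell=E_\ell$ for $\ell<L$. Then

$$F=f+F_1,\qquad f=\frac12\mathrm{Tr}(\Pi^\perp\Sigma_y),\qquad F_1=\frac12\sum_{\ell=1}^L\|\tilde E_\ell\|^2 .$$

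When $n<d$, $f$ is a Morse function on the Grassmannian of rank-$n$ projectors. Its gradient has norm proportional to $\|\Pi^\perp\Sigma_y\Pi\|$, and its critical points are the $\Pi_{\mathcal I}$. Its Hessian eigenvalues there are proportional to $\lambda_i-\lambda_j$, for $i\in\mathcal I$ and $j\notin\mathcal I$.

### B.1 All output directions grow at the same rate

**Lemma B.1 (Conditioning).** *Let $\varphi=F-\lim F$. Then $\varphi s^{2L-2}$ has a finite limit, and $\sigma_r(A_1)\ge cs^{L-1}$. If $n<d$, then also $\sigma_n(W_\ell)\ge cs$ for all $\ell\ge2$.*

*Proof.* **Step 1: a scaling inequality.** Define

$$R^2=\sum_{\ell\ge2}\|W_\ell\|^2-(L-1)\|W_1\|^2=s^2+O(1),\qquad\Psi=\sum_{\ell<L}(L-\ell)\|E_\ell\|^2 .$$

Taking traces in Proposition 1 gives $d(R^2)/dt=2\Psi$. Cauchy–Schwarz then gives $\Psi\le(s+C)\|\nabla F\|$.

By (1), $\tilde E_\ell=W_\ell^{+\top}E_{\ell-1}$ for $\ell\ge2$. So $F_1$, $\Psi$ and $\|E_1\|^2$ are comparable, and they tend to zero. Furthermore,

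$$\tilde E_2\tilde E_2^\top=\tilde E_2E_1^\top W_2^+=\big(\tilde E_2Z_1^\top-W_2^{+\top}E_1X^\top W_1^\top\big)W_2^+=O(\|\nabla F\|).$$

Hence $\sum_{\ell\ge2}\|\tilde E_\ell\|^2\le C\|\nabla F\|$. Since $(L-1)\|E_1\|^2\le\Psi$, we obtain

$$2(L-1)F_1\le(s+C)\|\nabla F\|.\tag{5}$$

**Step 2: a monotone quantity.** If $n\ge d$, then $\varphi=F_1$. If $n<d$, then $f$ tends to $\lim F$, which is a critical value of $f$. Because $f$ is Morse, $|f-\lim F|\le C\|\Pi^\perp\Sigma_y\Pi\|^2$. From $\dot W_LW_L^\top=E_L(Y-E_L)^\top$ we get

$$\Pi^\perp\Sigma_y\Pi=\Pi^\perp\dot W_LW_L^\top+\Pi^\perp Y\tilde E_L^\top .\tag{6}$$

So $|f-\lim F|\le C(s^2\|\nabla F\|^2+\|\nabla F\|)$.

In both cases, (5) gives $2(L-1)\varphi\le g+Cg^2$, where $g=(s+C_0)\|\nabla F\|$ for a constant $C_0$. Considering the cases $g\le2(L-1)\varphi$ and $g>2(L-1)\varphi$ separately, we find $2(L-1)\varphi\le g(1+C_1\varphi)$. The trajectory is not stationary, so $\varphi>0$. Since $\dot\varphi=-\|\nabla F\|^2$ and $|\dot s|\le\|\nabla F\|$,

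$$\frac d{dt}\Big[\log\varphi+C_1\varphi+2(L-1)\log(s+C_0)\Big]\le0 .$$

This proves the first claim.

**Step 3: from energy to singular values.** By (2), $F_1\ge c\,\mathrm{Tr}(\Pi S^{-1})$. Also $S-A_1A_1^\top=O(s^{2L-4})$. So at any large time,

$$F_1\le Cs^{2-2L}\quad\Longrightarrow\quad\sigma_r(A_1)\ge cs^{L-1}.\tag{7}$$

This finishes the case $n\ge d$.

Let $n<d$. Given a large $t$, let $t_0<t$ satisfy $R(t_0)=R(t)/2$. Then

$$\int_{t_0}^t\Psi\,d\log R=\int_{t_0}^t\frac{\Psi^2}{R^2}\,dt'\le C\varphi(t_0)\le CR(t)^{2-2L}.$$

So (7) applies at some $t_1\in[t_0,t]$. Since $A_1=A_2W_2$, it gives $\sigma_n(W_2(t_1))\ge cR(t)$. Now $W_2^\top W_2=D_1+O(1)$ and $D_1$ is increasing, so $\sigma_n(W_2(t))\ge cs(t)$. The matrices $W_2,\dots,W_{L-1}$ are square, so $D_\ell\succeq-\kappa^2I$ passes this bound to every later layer, and hence to $A_1$. ∎

### B.2 Convergence of the predictor

**Step 1: the output subspace converges.** Let $n<d$. Lemma B.1 gives $\|\dot\Pi\|\le C\|\nabla F\|/s$. At large times with $\|\Pi^\perp\Sigma_y\Pi\|\ge\epsilon$, equation (6) gives $\|\nabla F\|\ge\epsilon/(2s)$, and so $\|\dot\Pi\|\le C\epsilon^{-1}\|\nabla F\|^2$. Thus $\Pi$ travels a finite total distance in that region.

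By Theorem 2, $\Pi_{\mathcal I}$ is a limit point of $\Pi$. It is an isolated critical point of $f$, so $\Pi$ crosses each small annulus around it only finitely often. Hence $\Pi\to\Pi_{\mathcal I}$. For $n\ge d$ this is trivial.

**Step 2: an asymptotically linear equation.** Lemma B.1 gives

$$\Pi S^{-1}=O(s^{2-2L}),\qquad A_1A_1^\top S^{-1}=\Pi+O(s^{-2}).$$

Consider $\dot P=\sum_\ell A_\ell E_\ell Z_{\ell-1}^\top W_{\ell-1}\cdots W_1$. The first term is $A_1A_1^\top S^{-1}(B-P)\Sigma_x$. For $\ell\ge2$ we have

$$A_\ell\tilde E_\ell=O(s^{2-2\ell})(1+\|P\|),\qquad W_{\ell-1}\cdots W_1=O(s^{\ell-2}),$$

and the activities are bounded. When $n<d$ there is one more term, coming from $E_L-\tilde E_L$. It equals $\Pi^\perp\dot W_LW_L^+P=o(1)\|P\|$. Altogether,

$$\dot P=(\Pi_{\mathcal I}B-P)\Sigma_x+o(1)(1+\|P\|).$$

Since $\Sigma_x\succ0$, it follows that $P\to\Pi_{\mathcal I}B$. This proves Theorem 4 for $n\ge d$.

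### B.3 Selection of the leading components

Let $n<d$ and $\mathcal I\ne\{1,\dots,n\}$. Then $\Pi_{\mathcal I}$ has Morse index $m\ge1$. We verify Lemma A.4 with the scale $\max(1,\|W\|)$.

For $2\le\ell<L$ we have $A_\ell=A_1(W_\ell\cdots W_2)^{-1}$. Hence $S=\Pi^\perp+A_1(I+J)A_1^\top$, where

$$J=(A_1^\top A_1)^{-1}+\sum_{\ell=2}^{L-1}(W_\ell\cdots W_2)^{-1}(W_\ell\cdots W_2)^{-\top}.$$

Inverting $S$ gives the exact formula

$$F=f+\frac12\|\Omega\|^2,\qquad\Omega=(I+J)^{-1/2}(A_1^+Y-W_1X).$$

**Condition (ii).** On a ball of radius $cs$ about $W(t)$, with $c$ small, the singular values of $W_2,\dots,W_L$ remain comparable to $s$. Say that a function has *order $k$* if its $j$-th derivatives on this ball are $O(s^{k-j})$ for $0\le j\le3$. By homogeneity, $f$ has order $0$, $A_1^+$ has order $-1$, $J$ has order $-2$ and $W_1$ has order $1$. Expanding the square shows that $F-\frac12\|W_1X\|^2$ has order $0$. The subtracted term is quadratic, so $\nabla^3F=O(s^{-3})$.

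**Condition (i).** On the trajectory itself, $W_1=A_1^+P=O(1/s)$, so $\Omega=O(1/s)$. There, the first derivatives of $\Omega$ in $W_2,\dots,W_L$ are $O(s^{-2})$, and all its second derivatives are $O(s^{-3})$. The gradient of $\frac12\|\Omega\|^2$ in these layers is therefore $O(s^{-3})$. By Appendix B.2, $s\nabla f\to0$ and

$$\nabla_{W_1}F=-(I+J)^{-1}A_1^+(\Pi B-P)\Sigma_x=o(1/s).$$

**Condition (iii).** For $\|V\|=1$, the same bounds give

$$\nabla^2F[V,V]=\nabla^2f[V,V]+\|d\Omega[V]\|^2+O(s^{-4}).$$

The middle term is nonnegative, and it is $O(s^{-4})$ when $V_1=0$.

As a function of $W_L$, $f$ satisfies $s^2\nabla^2f(W_L)=\nabla^2f(W_L/s)$. The matrices $W_L/s$ stay in a compact set of injective matrices, and $W_L\mapsto\Pi$ is a submersion there. So each of their limit points is a critical point of $f$ with exactly $m$ negative Hessian eigenvalues. Compactness and the Courant–Fischer theorem give (iii).

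These trajectories therefore start in a null set, which completes the proof of Theorem 4. ∎

### B.4 Growth law

**Proof of Theorem 5.** Let $n\ge d$, and write $\Delta=B-P\to0$.

**Step 1: orders of growth.** By (2) and Lemma B.1, $\Psi\asymp F\asymp s^{2-2L}$. Integrating $d(R^2)/dt=2\Psi$ gives $s^{2L}\asymp t$.

**Step 2: the rate of the predictor.** Since $P$ is bounded, Lemma A.1 with zero errors bounds all the products $W_\ell\cdots W_1$. Differentiate (2) in $W_\ell$, for $\ell\ge2$. The derivative through $P$ is $O(s^{-L}\|\Delta\|)$, and the derivative through $S$ is $O(s^{1-2L})$. These enter $\dot P$ multiplied by $A_\ell=O(s^{L-2})$ and a bounded product. Therefore

$$\dot\Delta=-\Delta\Sigma_x+O\big(s^{-2}\|\Delta\|+s^{-L-1}\big).$$

By Step 1 and Grönwall's inequality, $\|\Delta\|=O(t^{-(L+1)/(2L)})=O(s^{-L-1})$. The bound on $\mathcal L(P)-\mathcal L(B)=\frac12\|\Delta X\|^2$ follows.

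**Step 3: a homogeneous flow.** Let $U=(W_2,\dots,W_L)$ and $G=A_1A_1^\top$. The function $\Phi(U)=\frac12\mathrm{Tr}(G^{-1}\Gamma)$ is homogeneous of degree $2-2L$. By Step 2 and Lemma B.1,

$$F=(1+o(1))\Phi(U),\qquad\dot U=-\nabla\Phi(U)+o(s^{1-2L}).$$

The direction $\omega=U/\|U\|$ stays in a compact set on which $G$ is invertible. Use the time $d\tau=\|U\|^{-2L}dt$, which diverges by Step 1. In this time, $\omega$ follows the gradient flow of $\Phi$ on the unit sphere, up to an error $o(1)$. By Lemma B.1, $\Phi(\omega)$ converges. So the spherical gradient cannot stay bounded away from zero, and some limit point of $\omega$ is critical.

**Step 4: all critical points are minima.** At a critical point on the sphere, $\nabla\Phi=-\nu\omega$ with $\nu=2(L-1)\Phi$. Since $\Phi$ depends only on the product $A_1$, we have $W_{\ell+1}^\top\nabla_{W_{\ell+1}}\Phi=(\nabla_{W_\ell}\Phi)W_\ell^\top$. So the layers of $\omega$ are balanced, and $G=(W_LW_L^\top)^{L-1}$. The equation for the last layer gives $G^{-1}\Gamma=\nu W_LW_L^\top$. Therefore

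$$W_LW_L^\top=(\Gamma/\nu)^{1/L},\qquad(L-1)\,\mathrm{Tr}\,(\Gamma/\nu)^{1/L}=1.\tag{8}$$

The second equation fixes $\nu$, so all critical points have the same value. This value is the minimum, which is attained because $\Phi$ blows up as $G$ becomes singular. Every limit point of $\omega$ has this value, and so satisfies (8).

Finally, $d\|U\|^2/dt\sim2\nu\|U\|^{2-2L}$, which gives $\|U\|^{2L}\sim2L\nu t$. Combining this with (8) gives the limit of $W_LW_L^\top/t^{1/L}$. Substituting into $\Phi$ gives the asymptotics of $F$. ∎

## C Proof of the result in Section 5 (comparison with backpropagation)

**Proof of Corollary 6.** Suppose $P(t)\to P_\infty$. By Theorem 2, the range of $P_\infty$ is orthogonal to $u_i$ for every $i\notin\mathcal I$. Such an $i$ exists because $|\mathcal I|\le n<d$. The range of a nonzero critical predictor contains some $v_j$, and $\langle u_i,v_j\rangle\neq0$. So $P_\infty$ is not such a predictor. If $\mathcal L(P(t))$ tended to its minimum, then $P(t)$ would converge to the unique optimal predictor, which is nonzero and critical.

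For genericity, fix $X$ and $B$. The condition says that each $v_j$ is a cyclic vector of $B\Sigma_xB^\top+\Gamma$. This fails only on the zero set of a nonzero polynomial in $Y_\perp$.

**Finite inference speed.** Let $\dot W=-\nabla_W\mathcal E$ and $\beta\dot Z=-\nabla_Z\mathcal E$, with $\beta>0$. Now $W_{\ell+1}^\top E_{\ell+1}=E_\ell+\beta\dot Z_\ell$. The calculation in Proposition 1 becomes

$$\frac d{dt}\big(D_\ell-\beta Z_\ell Z_\ell^\top\big)=2E_\ell E_\ell^\top .$$

So again $D_\ell\succeq-\kappa^2I$, and $F\le\mathcal E$ is bounded. As in (3), there are times along which $(1+\|W\|)\|\nabla\mathcal E\|\to0$.

Let $Z^*$ be the equilibrium for the current weights. In the notation of Lemma A.2, $\nabla_Z\mathcal E=\mathcal A^\top\mathcal A(Z-Z^*)$ and $\mathcal A^\top\mathcal A\succeq cI$. Hence the activities and errors are within $C\|\nabla_Z\mathcal E\|$ of their equilibrium values, which are bounded. It follows that $\|\nabla F\|\le C\|\nabla\mathcal E\|$ along these times.

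Lemma A.3 now gives a subsequence with $S^{-1}\to\Pi_{\mathcal I}^\perp$ and $S^{-1}P\to0$, where $|\mathcal I|\le n$. The argument above then applies unchanged. ∎
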